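\documentclass[oneside,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\eps}{\varepsilon}
\newcommand{\1}{\mathbf{1}}

\begin{document}
\title{\sc On the Asymptotic Distribution of the Scan Statistic for Dependent and Deterministic Sequences}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We show that the Gumbel laws found by Ying and Zhou for the Studentized scan statistic of an iid uniform sample hold, with the same constants, for dependent sequences satisfying five local conditions. The conditions hold for the fractional parts $\{a_tx\}$, where $x$ is uniform and $(a_t)$ is any Hadamard lacunary sequence of integers. They also hold for stationary orbits of full-branch expanding interval maps with H\"older distortion, and for exponentially $\phi$-mixing stationary sequences with bounded conditional densities. When the scan is limited to intervals holding at most half of the sample, its rejection probability at the relevant thresholds is within $n^{-c}$ of the iid one. In particular, for every lacunary integer sequence, the largest gap among $\{a_1x\},\dots,\{a_nx\}$ has a Gumbel limit and equals $(\log n+O(\log\log n))/n$ for almost every $x$. The proof uses self-normalized exponential inequalities and a Lindeberg replacement on a small random set.
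\end{abstract}

\section{Introduction}

Scan statistics, whose theory begins with Naus \cite{naus}, search a sample for an interval that holds too many or too few points. Let $U_1,\dots,U_n$ be uniformly distributed on $[0,1]$, a case to which any continuous null distribution can be reduced. Write $U_{(1)}\le\dots\le U_{(n)}$ for the order statistics and put $U_{(0)}=0$. To detect an anomalous interval of unknown length, Ying and Zhou \cite{yz} considered the Studentized counts
\begin{equation}\label{eq:M}
M_{i,j}=\frac{j-i-n(U_{(j)}-U_{(i)})}{\sqrt{(j-i)(1-\frac{j-i}{n})}},\qquad 0\le i<j\le n,\quad j-i<n,
\end{equation}
and the statistics $M_n^+=\max M_{i,j}$ and $M_n^-=-\min M_{i,j}$. They proved that both have Gumbel limits when the observations are independent. Their proof starts from the representation of the order statistics by sums of iid exponential variables, which is lost under dependence.

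Dependence usually changes the null distribution of a goodness-of-fit statistic. Take $U_t=\{2^tx\}$ with $x$ uniform. The count in $[0,1/4]$ has variance about $5n/16$ instead of $3n/16$, so the empirical process does not converge to a Brownian bridge. The effect persists on short intervals: the variance of the count in $[0,h]$ is inflated by a factor that tends to $3$ as $h\to0$. Moreover, the whole sample is a function of one number, so the law of its order statistics is singular with respect to the iid law.

We prove that $M_n^+$ and $M_n^-$ nevertheless have exactly their iid limits. This holds under conditions (A1)--(A5) of Section \ref{sec:main}, which cover every lacunary integer sequence and the standard full-branch expanding maps. Within this class, the scan can be calibrated as if the data were independent, with no long-run variance or extremal index to estimate.

\begin{rem}
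The reason is that the maximum comes from a short interval in a typical location. Dependence distorts the count in a short interval mainly where the sequence can return to it quickly, and such locations are too few to compete. For a general lacunary sequence these locations are random and depend on the same $x$ as the counts. This is the main difficulty of the proof.
\end{rem}

\subsection{Related work: independent observations}

Siegmund and Venkatraman \cite{sv} found the limit law of the multiscale scan of Gaussian noise, and Kabluchko and Wang \cite{kw} treated light-tailed noise. Building on \cite{kw}, Ying and Zhou \cite{yz} showed that $M_n^+$ is determined by intervals holding on the order of $(\log n)^3$ points, and $M_n^-$ by the largest spacing. The Gumbel law of the largest spacing is due to L\'evy \cite{levy}, and its almost sure behavior up to $O(\log\log n/n)$ to Slud \cite{slud}.

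\subsection{Related work: dependent observations}

Classical extreme value theory gives conditions under which the maximum of a stationary sequence behaves as in the iid case \cite{llr}. Its counterpart for dynamical systems \cite{lucarini} mostly concerns visits to a small neighborhood of one fixed point. A scan instead involves about $n$ neighborhoods at once, each in a large deviation regime.

Strong approximations of dependent empirical processes \cite{dmr} do not reach this scale. As noted in \cite[Section 1.6.5]{kw}, even the optimal approximation for independent data is too coarse. De Bernardini, Gallesco and Popov \cite{dgp} compare the empirical measure of a Markov chain with an iid one in total variation, assuming a H\"older transition density bounded above and below. No such comparison is possible for deterministic orbits.

\subsection{Related work: lacunary sequences and gaps}

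Global statistics of $\{a_tx\}$ depend on the arithmetic of $(a_t)$; see Fukuyama \cite{fuku}. Rudnick and Zaharescu \cite{rz} showed that typical spacings are Poissonian for every lacunary integer sequence. For the largest gap, almost sure upper bounds with higher powers of $\log n$ were obtained by Chow and Technau \cite{ct} and Stefanescu \cite{stef}. Peres and Yang \cite{py} obtained the order $\log n/n$, with the constant $1$ when each $a_t$ divides $a_{t+1}$. Related results on cover times appear in \cite{mori,jt}. We are not aware of an earlier limit law, for the scan or for the largest gap, that covers all lacunary integer sequences.

\subsection{Content}

Section \ref{sec:main} states the assumptions, the examples and the limit theorems. Section \ref{sec:proof} contains the proofs.

\section{Main results}\label{sec:main}

A \emph{block} is a set of consecutive times in $\{1,\dots,n\}$. For a block $T$ and an interval $I$, let $N_T(I)$ be the number of $t\in T$ with $U_t\in I$. We write $\P_0$ for probabilities computed for an iid uniform sample.

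\subsection{Dependent samples}

We assume that there are constants $C\ge1$ and $\theta\in(0,1)$ with the following property. For each large $n$ there are an integer $\ell$, with $\log n\le \ell=n^{o(1)}$, and a filtration $(\cF_r)_{r\in\mathbb Z}$, trivial for $r\le0$, such that the conditions below hold almost surely. In them $\eps_n=n^{-20}$, the times $s<t<w$ are arbitrary in $\{1,\dots,n\}$, and $I,J$ are arbitrary subintervals of $[0,1]$.

\begin{itemize}
\item[(A1)] \emph{Uniformity after a lag.} $U_t$ is within $\eps_n$, modulo $1$, of an $\cF_t$-measurable variable, and $\big|\P(U_t\in I\mid\cF_{t-\ell})-|I|\big|\le\eps_n$.

\item[(A2)] \emph{Covariances.} $\P(U_s\in I,\,U_t\in I\mid \cF_{s-\ell})\le |I|^2+C\theta^{t-s}|I|+\eps_n$.

\item[(A3)] \emph{Returns.} For $h>0$,
\[
\P(|U_s-U_t|\le h)\le Ch,\qquad \P(|U_s-U_t|\le h,\ |U_s-U_w|\le h)\le Ch(\theta^{w-t}+h).
\]

\item[(A4)] \emph{Memory of a pair.} There is a nonrandom $p\le s-\ell$, depending on $s,t,n$ only, such that the martingale $r\mapsto\P(U_s\in I,\,U_t\in J\mid\cF_r)$ varies by at most $\eps_n$ on $\{r\le p-\ell\}$ and by at most $\eps_n$ on $\{p\le r\le s-\ell\}$.

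\item[(A5)] \emph{No echo.} Suppose that $|I|=|J|=h\in[n^{-1},n^{-1/2}]$, and that the $\ell^3h$-neighborhoods $I',J'$ of $I,J$ are disjoint and lie in $[0,1]$. Then, for every block $T$ with $|T|\le\ell^2$,
\[
\P\big(N_T(I)=N_T(I')=N_T(J)=N_T(J')=1\mid \cF_{\min T-\ell}\big)\le(\theta|T|+C)h .
\]
\end{itemize}

Neither stationarity nor mixing is assumed. Condition (A4) allows a pair to depend on the remote past through one window of time. This happens for $a_t=2^t-1$, where $U_{t+1}-2U_t=x$ modulo $1$ for all $t$.

\begin{thm}\label{thm:ex}
Conditions {\rm(A1)--(A5)} hold in each of the following cases.
\begin{itemize}
\item[\rm(a)] $U_t=\{a_tx\}$, where $x$ is uniform on $[0,1]$ and the positive integers $a_t$ satisfy $a_{t+1}\ge qa_t$ for some $q>1$.
\item[\rm(b)] $U_t=R^tx$, where $x$ is uniform and $R$ is a map of $[0,1]$ preserving Lebesgue measure. Its inverse branches are finitely or countably many $C^1$ maps $\psi:[0,1]\to[0,1]$, whose images tile $[0,1]$ up to a null set. They satisfy $0<|\psi'|\le1/q$ for some $q>1$, and the functions $\log|\psi'|$ are H\"older with a common exponent and constant.
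\item[\rm(c)] $(U_t)$ is stationary with uniform marginals and $\phi$-mixing at an exponential rate, and the conditional density of $U_t$ given the past is bounded by a constant.
\end{itemize}
\end{thm}

Case (b) includes $x\mapsto bx$ modulo $1$ for integers $b\ge2$. After transformation by the invariant distribution function, it also includes the logistic map $4x(1-x)$ and the Gauss continued fraction map.

\subsection{Studentized scan statistics}

Our central result compares the scan with its iid version. The threshold may depend on the number of points in the interval, and infinite thresholds restrict the range of the scan.

\begin{thm}\label{thm:comp}
Assume {\rm(A1)--(A5)}. There are $\eta,c>0$, depending only on $C$ and $\theta$, such that for all large $n$ and all $u_1,u_2,\ldots\in[(1-\eta)\sqrt{2\log n},\infty]$, the event
\[
E=\{M_{i,j}\le u_{j-i}\ \text{ whenever } j-i\le n/2\}
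\]
satisfies
\begin{equation}\label{eq:comp}
|\P(E)-\P_0(E)|\le n^{-c}.
\end{equation}
The same holds with $-M_{i,j}$ in place of $M_{i,j}$, for all $u_1,u_2,\ldots\in[(1-\eta)\log n,\infty]$. Moreover,
\begin{equation}\label{eq:long}
\max_{n/2<j-i<n}|M_{i,j}|=o_P(\sqrt{\log n}).
\end{equation}
\end{thm}

Define
\[
u_n(\tau)=\sqrt{2\log n}-\frac{3\log\log n}{2\sqrt{2\log n}}+\frac{\tau}{\sqrt{2\log n}},\qquad
c_*=\int_0^\infty\frac{1}{2\sqrt\pi a^2}\exp\Big(-\frac{2\sqrt2}{3\sqrt a}\Big)da=\frac{9}{8\sqrt\pi}.
\]

\begin{thm}\label{thm:stud}
Assume {\rm(A1)--(A5)}. For every $\tau\in\mathbb R$,
\[
\lim_{n\to\infty}\P\{M_n^+\le u_n(\tau)\}=\exp(-c_*e^{-\tau}),\qquad
\lim_{n\to\infty}\P\{M_n^-\le\log n+\tau\}=\exp(-e^{-1-\tau}).
\]
\end{thm}

\begin{rem}\label{rem:const}
Under $\P_0$ these are Theorems 1 and 2 of \cite{yz}, with two constants corrected. The arXiv version of \cite{yz} prints $8/(9\sqrt\pi)$, following the closed form in the arXiv version of \cite[Theorem 1.1]{kw}. That closed form is meant to be the integral of the intensity in \cite[Theorem 1.2]{kw}, which is the integral displayed above. It also prints $e^{1-\tau}$. Since $M_n^-$ is asymptotically $n$ times the largest spacing minus $1$, the correct term is $e^{-1-\tau}$. Theorem \ref{thm:comp} does not involve either constant.
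\end{rem}

\subsection{Standardized scan statistics and the largest gap}

Let $\tilde M_{i,j}$ be \eqref{eq:M} with the denominator replaced by $\sqrt{nD(1-D)}$, where $D=U_{(j)}-U_{(i)}$.

\begin{thm}\label{thm:stand}
Assume {\rm(A1)--(A5)}. For every $A>0$ and $\tau\in\mathbb R$,
\[
\lim_{n\to\infty}\P\Big\{\max_{A(\log n)^3\le j-i<n}\tilde M_{i,j}\le u_n(\tau)\Big\}
=\exp\Big\{-e^{-\tau}\int_A^\infty\frac{1}{2\sqrt\pi a^2}\exp\Big(\frac{\sqrt2}{3\sqrt a}\Big)da\Big\}.
\]
\end{thm}

Without a lower bound on $j-i$, the standardized scan of an iid sample is governed by the smallest spacing. We make no claim about that statistic.

Finally, let $G_n$ be the length of the longest arc of $\mathbb R/\mathbb Z$ that contains none of $U_1,\dots,U_n$.

\begin{thm}\label{thm:gap}
Assume that $U_1,U_2,\dots$ satisfies {\rm(A1)--(A5)}. Then $\P(nG_n\le\log n+\tau)\to\exp(-e^{-\tau})$ for every $\tau$, and almost surely
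\[
nG_n=\log n+O(\log\log n).
\]
\end{thm}

\begin{rem}
Condition (A5) cannot be dropped. Let $U_1,U_3,\dots$ be iid uniform and let $U_{2t}=U_{2t-1}+\frac12$ modulo $1$. Then (A1)--(A4) hold, but every gap occurs twice, and the limit law of $nG_n-\log n$ is shifted by $-\log2$.
\end{rem}

\section{Proofs of Main Results}\label{sec:proof}

We use exponential supermartingales of the self-normalized kind \cite{dls}, and Lindeberg's replacement method with error terms like those of Poisson approximation \cite{agg}. For lacunary sequences we use the classical approximation by dyadic martingales \cite{berkes}.

\subsection{Preliminaries}

Write $L=\log n$ and take $n$ large. Constants depend only on $C$ and $\theta$, and $c>0$ may change from line to line. An event holds \emph{with high probability} (whp) if it fails with probability at most $n^{-c}$.

\paragraph{Rounding and hybrids.}
Round the $\cF_t$-measurable approximation of $U_t$ up to the grid $\Gamma=\{1,\dots,n^4\}/n^4$, and call the result $U_t'$. It equals $\lceil n^4U_t\rceil/n^4$ unless $U_t$ is within $\eps_n$ of a multiple of $n^{-4}$. Given $\cF_{t-\ell}$, this exception has probability $O(n^{-16})$. Until the end of Section \ref{sec:comp}, an interval means a set $(y,y']$ with $y,y'\in\Gamma\cup\{0\}$.

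A \emph{hybrid} is a sequence $V_1,\dots,V_n$ obtained from $U'_1,\dots,U'_m$, for some $0\le m\le n$, by adding independent uniform points of $\Gamma$ before and after. We shift the filtration and enlarge it with the added points, so that the hybrid is adapted.

After increasing $C$, every hybrid satisfies (A1)--(A5), with $n^{-10}$ in place of $\eps_n$ and with $h\ge n^{-4}$ in (A3). Indeed, rounding changes the conditional probabilities by $O(\ell^2n^{-16})$ and the distances by at most $n^{-4}$. An added point is independent of everything else. Hence pairs involving it satisfy (A2), (A4) and the first bound in (A3), and triples involving it have probability $O(h^2)$ in (A3). Such pairs contribute $O(\ell^4h^2)=o(h)$ in (A5).

From now on counts refer to a hybrid, and all estimates are uniform over hybrids. Put
\[
S_T(I)=N_T(I)-|T||I|,\qquad S(I)=S_{[1,n]}(I).
\]

\paragraph{Test products.}
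Let $T_1,T_2,\dots$ be blocks with $\min T_{b+1}-\max T_b\ge\ell$, and let $Y_b>0$ be a function of $(V_t)_{t\in T_b}$. Write $\E_b$ and $\P_b$ for conditioning on $\cF_{\min T_b-\ell}$. We call
\[
Z=\prod_b \frac{Y_b}{\E_bY_b}
\]
a \emph{test product}. Successive conditioning gives $\E Z=1$. For $s<t$, with $p$ as in (A4), put
\[
W_{s,t}=(p-\ell,p+\ell)\cup(s-\ell,t+\ell).
\]

\begin{lem}\label{lem:dec}
Let $A=\{V_s\in I,\,V_t\in J\}$ and $\Phi_r=\P(A\mid\cF_r)$. If the blocks of a test product $Z$ avoid $W_{s,t}$, then $\E(Z\Phi_r)\le\P(A)+2n^{-10}$ for every $r$. In particular this holds for $\Phi_n=\1_A$.
\end{lem}

\begin{proof}
Write $Z=Z_1Z_2Z_3$, according as the blocks lie before, between or after the two windows. Then $Z_1$ is $\cF_{p-\ell}$-measurable, $Z_2$ is $\cF_{s-\ell}$-measurable, and $\E(Z_2\mid\cF_p)=\E(Z_3\mid\cF_t)=1$. Since $\Phi_r$ is $\cF_t$-measurable, two applications of (A4) give
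\begin{align*}
\E(Z\Phi_r)=\E(Z_1Z_2\Phi_{r\wedge(s-\ell)})
&\le\E(Z_1Z_2\Phi_{r\wedge p})+n^{-10}\\
&=\E(Z_1\Phi_{r\wedge(p-\ell)})+n^{-10}\le\P(A)+2n^{-10}.\qedhere
\end{align*}
\end{proof}

\paragraph{Crude bounds.}
Let $h_0=\ell^4/n$. Let $\Omega$ be the event that there are no ties, and that no block of length at most $2\ell^2$ puts more than $L/20$ points in an interval of length at most $h_0$. Applying (A3) to the first, second and last of such points,
\[
\P(\Omega^c)\le Cn^{-2}+4n\ell^4\,Ch_0\big(\theta^{L/20-2}+h_0\big)\le n^{-c}.
\]

\begin{lem}\label{lem:crude}
There is a constant $C_1\ge1$ with the following property. Let $I$ be an interval, $T$ a block, $m\ge\max(|T|,n/L)$ and $1\le x\le9L$. There are four test products, with blocks inside $T$, such that on $\Omega$ the inequality
\[
|S_T(I)|\ge C_1\big(\sqrt{m|I|x}+x\big)
\]
forces one of them to be at least $e^x$. In particular, the probability that $\Omega$ and this inequality both hold is at most $4e^{-x}$.
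\end{lem}

\begin{proof}
Put $h=|I|$. Fix $\lambda_0\in(0,\frac12]$ with $\theta e^{\lambda_0}<1$, and let $\lambda=\min(\lambda_0,\sqrt{x/(mh)})$. Cut $T$ into consecutive blocks $T_b$ of length $\ell$, the last possibly shorter. We shall find variables $X_b$, equal to $S_{T_b}(I)$ on $\Omega$, such that
\begin{equation}\label{eq:mgf}
\prod_b\E_be^{\pm\lambda X_b}\le\exp\{O(\lambda^2mh+1)\}=e^{O(x)},
\end{equation}
where $b$ runs over the odd or over the even indices. The two signs and two parities give four test products with $Y_b=e^{\pm\lambda X_b}$. Since $\lambda(\sqrt{mhx}+x)\ge\lambda_0x$, the lemma then follows for $C_1$ large.

If $h>h_0$, take $X_b=S_{T_b}(I)$. Here $\lambda\le3L/\ell^2$, so $|\lambda X_b|\le3$. By (A1) and (A2), $|\E_bX_b|\le\ell n^{-10}$ and $\E_bX_b^2=O(|T_b|h)$. This gives \eqref{eq:mgf}.

If $h\le h_0$, take $X_b=N_b'-|T_b|h$ with $N_b'=\min(N_{T_b}(I),L)$. Among $r\ge2$ visits to $I$, two are at least $r-1$ steps apart. So (A1) and (A2) give
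\[
\P_b(N_{T_b}(I)\ge r)=O\big(|T_b|h(\theta^r+\ell h)\big),\qquad r\ge1.
\]
As $h\le n^{-1+o(1)}$, it follows that $\sum_b|\E_bX_b|=o(1)$ and $\E_b\big((N_b')^2e^{\lambda_0N_b'}\big)=O(|T_b|h)$. A second order expansion of $e^{\pm\lambda N_b'}$ gives \eqref{eq:mgf}.
\end{proof}

There are at most $n^8$ intervals. Taking $x=9L$ and $C_2=9C_1$, we find that for given $T$ and $m$ as above, whp
\begin{equation}\label{eq:unif}
|S_T(I)|\le C_2\big(\sqrt{m|I|L}+L\big)\quad\text{for all intervals }I.
\end{equation}

Call $I$ \emph{deviant} for $T$ if $|S_T(I)|\ge d_I/3$, where $d_I=L+\sqrt{Ln|I|}$. The next lemma says that deviance remains unlikely when the positions of two points close in time are prescribed.

\begin{lem}\label{lem:dev}
Let $\gamma=(15C_1)^{-2}$, and let $B$ be the event that $\Omega$ holds and a given interval is deviant for a given block $T$. Then $\P(B)\le4n^{-\gamma}$. If $0<t-s<\ell^2$ and $A,\Phi_r$ are as in Lemma \ref{lem:dec}, then
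\[
\E(\Phi_r\1_B)\le12n^{-\gamma}\big(\P(A)+2n^{-10}\big).
\]
\end{lem}

\begin{proof}
The first bound is Lemma \ref{lem:crude} with $m=n$ and $x=\gamma L$. For the second, call the interval $I$ and remove from $T$ the two windows of $W_{s,t}$. Each has length at most $2\ell^2$, and each removal changes $S_T(I)$ by at most $d_I/20$. This follows from the definition of $\Omega$ if $|I|\le h_0$, and from $d_I\ge\ell^2\sqrt L$ otherwise. At most three blocks remain, and on $B$ one of them has a centered count of absolute value at least $d_I/15$. By Lemma \ref{lem:crude}, $\1_B$ is at most $n^{-\gamma}$ times a sum of twelve test products whose blocks avoid $W_{s,t}$. Now apply Lemma \ref{lem:dec}.
\end{proof}

\paragraph{A net of intervals.}
For $0\le j\le\log_2n$, let $\cJ_j$ consist of the nonempty intervals $(i2^j/n,\,i'2^j/n]\cap(0,1]$, with integers $i,i'$ satisfying $1\le i'-i\le2L^2+2$. Let $\cJ=\bigcup_j\cJ_j$, and let $I^\circ$ be $I$ extended by $2/n$ on each side. Every point lies in $O(L^5)$ of the sets $I^\circ$, $I\in\cJ$. Hence $O(L^5/h)$ members of $\cJ$ have length at least $h$, and $|\cJ|=n^{1+o(1)}$.

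Given an interval $I$, put $v=n|I|$ and take the least $j\ge0$ with $v\le2^{j+1}L^2$. Let $I^+$ be the smallest member of $\cJ_j$ containing $I$. When \eqref{eq:unif} holds for $T=[1,n]$ and $m=n$,
\begin{equation}\label{eq:net}
n|I^+|\le v+2+2v/L^2,\qquad S(I^+)\ge S(I)-O(1+\sqrt v).
\end{equation}
For $j=0$ this is immediate. For $j\ge1$ we have $v\ge2L^2$, and \eqref{eq:unif} applies to the two pieces of $I^+\setminus I$, each of length at most $|I|/L^2$.

\paragraph{Sharp bounds.}
For an interval $I$ with $v=n|I|$, define
\[
x_I=L+\sqrt{L^2+2Lv},\qquad k_I=v+x_I,\qquad z_I=x_I/k_I\le1 .
\]
Then $x_Iz_I=k_Iz_I^2=2L$. Thus $k_I$ is the count $k$ at which $(k-v)/\sqrt{k}$ reaches $\sqrt{2L}$. For $0\le a\le\frac12$, call $I$ \emph{$a$-heavy} for $T$ if $S_T(I)\ge(1-a)x_I$. Such an interval is deviant.

Let $0<\beta\le1$ and $\mu=\beta z_I$. Since $\log(1+\mu)\ge\mu-\mu^2/2+\mu^3/6$, an $a$-heavy interval satisfies
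\begin{equation}\label{eq:score}
\begin{split}
\sum_{t\in T}\big\{\1_I(V_t)\log(1+\mu)-\mu|I|\big\}
&\ge k_I\log(1+\mu)-\mu v-a\mu x_I\\
&\ge L\big(2\beta-\beta^2+\beta^3z_I/3-2a\big).
\end{split}
\end{equation}

For $e\in\{0,\dots,\ell-1\}$, delete from $T$ the times $t$ with $\lfloor t/\ell\rfloor\equiv e$ modulo $\ell$. What remains is a family of $o(n)$ blocks of length less than $\ell^2$, suitable for a test product. We call it \emph{system $e$}. Each time is deleted in exactly one system. So if a sum over $T$ is nonnegative, some system retains at least a fraction $1-1/\ell$ of it.

Let $Q(I)$ be the number of pairs of times with $0<t-s<\ell^2$ and $V_s,V_t\in I$.

\begin{lem}\label{lem:heavy}
Fix a block $T$. Whp, every $I\in\cJ$ that is deviant for $T$ has $Q(I)\le k_I/L$. Moreover, uniformly in $I\in\cJ$,
\[
\P\big(I\text{ is $a$-heavy for }T,\ Q(I)\le k_I/L\big)\le n^{-1-z_I/3+2a+o(1)}.
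\]
\end{lem}

\begin{proof}
By Markov's inequality and Lemma \ref{lem:dev}, the first assertion fails on $\Omega$ with probability at most
\[
12n^{-\gamma}\sum_{0<t-s<\ell^2}\ \sum_{I\in\cJ}\frac{L}{n|I|}\big\{\P(V_s,V_t\in I)+2n^{-10}\big\}.
\]
By (A3), the probabilities $\P(V_s,V_t\in I)$ with $|I|\in[h,2h)$ add up to $O(L^5h)$. So the display is at most $n^{-\gamma+o(1)}$.

For the second assertion write $z=z_I$ and take $Y_b=1+zN_{T_b}(I)$. By (A1), $\log\E_bY_b\le z|T_b|(|I|+n^{-10})$. Induction on $N$ gives
\[
\log(1+zN)\ge N\log(1+z)-z^2\binom N2 .
\]
When $Q(I)\le k_I/L$, the last terms add up over the blocks to at most $z^2k_I/L=2$. By \eqref{eq:score} with $\beta=1$, one of the $\ell$ systems then has $\log Z\ge L(1+z/3-2a)-O(1)$. Markov's inequality completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm:comp}}\label{sec:comp}

\paragraph{Roadmap.}
We replace the sample by independent points, a small fraction at a time. The points that are kept already single out a small \emph{hot set}, outside which no threshold is crossed. We show that the remaining points do not visit the hot set twice in quick succession. On that set they can therefore be exchanged for independent points.

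\medskip
Put $\rho=\sqrt\theta$ and $a=(3+12C_2)\eta$. Choose $\eta>0$ so small that
\begin{equation}\label{eq:eta}
14\eta<\gamma,\qquad a<\frac1{10},\qquad \kappa:=\frac2{1+\rho}-4a>1.
\end{equation}
Let
\[
\delta=\eta^2/2,\qquad n_1=n-\lceil\delta n\rceil,\qquad n_0=n-2\lceil\delta n\rceil,\qquad T_0=[1,n_0],\qquad h_*=n^{-1+7\eta}.
\]
We treat the bound for $M_{i,j}$ (the \emph{upper case}) and for $-M_{i,j}$ (the \emph{lower case}) in parallel.
\begin{itemize}
\item In the upper case, $I\in\cJ$ is \emph{hot} if $|I|\le h_*$ and $I$ is $a$-heavy for $T_0$.
\item In the lower case, $I\in\cJ_0$ is \emph{hot} if $n|I|=\lfloor(1-2\eta)L\rfloor$ and $N_{T_0}(I)\le\sqrt L$.
\end{itemize}
In both cases a hot interval is deviant for $T_0$. Let $\cH$ be the set of points of $[0,1]$ within distance $1/n$ of a hot interval, and $|\cH|$ the fraction of $\Gamma$ that it contains. The set $\cH$ is $\cF_{n_0}$-measurable.

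An \emph{exceedance} is an interval $(V_{(i)},V_{(j)}]$, with $j-i\le n/2$, whose threshold is violated. On $\Omega$ it holds exactly $N=j-i$ points.

\paragraph{Step 1: Whp the closure of every exceedance lies in $\cH$.}
We work on $\Omega$, and assume \eqref{eq:unif} for $T=[1,n]$ with $m=n$ and for $T=(n_0,n]$ with $m=3\delta n$. Let $I$ be an exceedance and $v=n|I|$.

In the upper case, $S(I)>y\sqrt{2LN}$ with $y=(1-\eta)\sqrt{1-N/n}$. If $N>n/L$, then \eqref{eq:unif} gives $|I|\ge1/(2L)$, so $S(I)\ge(y-o(1))x_I$. Since $y>0.65$, \eqref{eq:net} shows that $I^+$ is $0.4$-heavy for $[1,n]$. There are only $O(L^6)$ candidates for $I^+$, so Lemma \ref{lem:heavy} rules this out whp.

If $N\le n/L$, solving $S(I)^2>2y^2L(S(I)+v)$ gives $S(I)\ge y^2x_I$. By \eqref{eq:net}, $J=I^+$ is $3\eta$-heavy for $[1,n]$. The net has $n^{1+o(1)}$ members, of which at most $n^{1-7\eta+o(1)}$ are longer than $h_*$. By Lemma \ref{lem:heavy}, whp every $3\eta$-heavy member has $|J|\le h_*$ and $z_J\le21\eta$. For such $J$ we have $L=z_Jx_J/2\le11\eta x_J$, so
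\[
|S(J)-S_{T_0}(J)|\le C_2\big(\sqrt{3\delta n|J|L}+L\big)\le12C_2\eta\, x_J .
\]
Thus $J$ is hot, and it contains $I$.

In the lower case, \eqref{eq:unif} gives $v-N=O(\sqrt{NL}+L)$, whereas $v-N>(1-\eta)L\sqrt{N(1-N/n)}$. Hence $N=O(1)$ and $v\ge(1-\eta-o(1))L$. Every member of $\cJ_0$ that lies in $I$ and has length $\lfloor(1-2\eta)L\rfloor/n$ is therefore hot. These members come within $1/n$ of every point of the closure of $I$.

\paragraph{Step 2: Whp there are no quick returns near hot intervals.}
Let $g=\lceil2\ell^3nh_*\rceil/n$. For $I\in\cJ$ with $|I|\le h_*$, let $\hat I$ and $I^\#$ be $I$ extended on each side by $g$ and by $4g$, respectively. Call $I$ \emph{quiet} if
\[
I^\#\subset(0,1],\qquad Q(I^\#)=0,\qquad \sum_b\ \sum_{s<t\text{ in }T_b}\P_b(V_s,V_t\in I^\#)\le1,
\]
where the $T_b$ are the blocks of system $0$ in $T_0$.

A given point lies in $O(L^5ng)=n^{7\eta+o(1)}$ of the sets $I^\#$. The same bound holds for the number of $I$ that violate the first requirement. Also, by (A3),
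\[
\sum_{I}\ \sum_{0<t-s<\ell^2}\P(V_s,V_t\in I^\#)\le n\ell^2\cdot n^{7\eta+o(1)}\cdot O(g)=n^{14\eta+o(1)}.
\]
Apply Markov's inequality and Lemma \ref{lem:dev}, with $r=n$ for the second requirement and $r=\min T_b-\ell$ for the third. The probability that $\Omega$ holds and some hot interval is not quiet is at most $n^{-\gamma+14\eta+o(1)}$. By \eqref{eq:eta}, whp all hot intervals are quiet.

\paragraph{Step 3: The hot set is small, and visits to it are well separated.}
Let $I,J\in\cJ$ have lengths at most $h_*$, with $\hat I,\hat J$ disjoint and contained in $(0,1]$. For $0<t-s<\ell$ put $A=\{V_s\in I^\circ,\,V_t\in J^\circ\}$. We claim that
\begin{equation}\label{eq:pair}
\P\big(A,\ I\text{ and }J\text{ are hot and quiet}\big)\le n^{-\kappa+o(1)}\big(\P(A)+2n^{-10}\big).
\end{equation}

For the blocks of a system in $T_0$, define
\[
\chi_b=\1\{N_{T_b}(I)=N_{T_b}(\hat I)=1\},\qquad \chi_b'=\1\{N_{T_b}(J)=N_{T_b}(\hat J)=1\}.
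\]
Extend the shorter of $I,J$ to the length of the long one and apply (A5). This gives $\E_b\chi_b\chi_b'\le(\theta|T_b|+C)\max(|I|,|J|)$. By (A1), also $\E_b\chi_b\chi_b'\le(|T_b|+1)\min(|I|,|J|)$. Taking the geometric mean and summing over the $o(n)$ blocks,
\begin{equation}\label{eq:cross}
\sum_b\E_b\chi_b\chi_b'\le(\rho+o(1))\,n_0\sqrt{|I||J|}.
\end{equation}

In the upper case put $\beta=1/(1+\rho)$, $\mu=\beta z_I$, $\mu'=\beta z_J$ and $Y_b=(1+\mu\chi_b)(1+\mu'\chi_b')$. Then
\[
\log\E_bY_b\le|T_b|\big(\mu|I|+\mu'|J|+2n^{-10}\big)+\mu\mu'\,\E_b\chi_b\chi_b',
\]
and $\mu\mu'n\sqrt{|I||J|}\le2\beta^2L$. If $I$ and $J$ are quiet, then $\chi_b=N_{T_b}(I)$ and $\chi_b'=N_{T_b}(J)$. If they are also hot, add the inequalities \eqref{eq:score} for $I$ and $J$ and use \eqref{eq:cross}. One of the $\ell$ systems then has
\[
\log Z\ge L\{2(2\beta-\beta^2-2a)-2\rho\beta^2-o(1)\}=(\kappa-o(1))L .
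\]
Discard the $O(1)$ blocks that meet $W_{s,t}$. Since $1\le Y_b\le4$, this changes $\log Z$ by $O(1)$. Lemma \ref{lem:dec} now gives \eqref{eq:pair}.

In the lower case use system $0$ without the blocks that meet $W_{s,t}$. The retained blocks have total length $(1-o(1))n_0$. Take $Y_b=L^{-\max(\chi_b,\chi_b')}$. If $I$ and $J$ are hot, then $\prod_bY_b\ge L^{-2\sqrt L}=n^{-o(1)}$. Moreover,
\[
-\log\E_bY_b\ge(1-1/L)\,\E_b(\chi_b+\chi_b'-\chi_b\chi_b'),\qquad
\chi_b\ge N_{T_b}(I)-2\binom{N_{T_b}(\hat I)}{2}.
\]
If $I$ is quiet, the second inequality gives $\sum_b\E_b\chi_b\ge(1-o(1))n_0|I|$, and likewise for $J$. Together with \eqref{eq:cross}, this yields
\[
\log Z\ge\{(2-\rho)(1-3\eta)-o(1)\}L\ge(\kappa-o(1))L,
\]
because $2-\rho\ge2/(1+\rho)$. Lemma \ref{lem:dec} again gives \eqref{eq:pair}.

For a single interval we have
\[
\P(I\text{ is hot and quiet})\le n^{-1+2a+o(1)}.
\]
In the upper case this is Lemma \ref{lem:heavy}. In the lower case it follows from the preceding argument with $Y_b=L^{-\chi_b}$. Since $\sum_{I\in\cJ}|I^\circ|=O(L^5)$, Step 2 and Markov's inequality show that whp
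\begin{equation}\label{eq:small}
|\cH|\le n^{-2/3}.
\end{equation}

Now suppose that $V_s,V_t\in\cH$ with $0<t-s<\ell$. Then $V_s\in I^\circ$ and $V_t\in J^\circ$ for some hot $I,J$. If $\hat I$ meets $\hat J$, both points lie in $I^\#$, so $I$ is not quiet. For the other pairs, sum \eqref{eq:pair}. For fixed $s,t$ the probabilities $\P(A)$ add up to $O(L^{10})$. By Step 2 and \eqref{eq:eta},
\begin{equation}\label{eq:double}
\P(V_s,V_t\in\cH\text{ for some }0<t-s<\ell)\le n^{-c}+n^{1-\kappa+o(1)},
\end{equation}
and the right side is polynomially small.

\paragraph{Step 4: Replacement.}
Let $V^*$ be obtained from $V$ by replacing the terms after time $n_1$ with fresh independent uniform points of $\Gamma$. It is a hybrid with the same hot set. We show that
\begin{equation}\label{eq:step}
|\P(V\text{ has an exceedance})-\P(V^*\text{ has an exceedance})|\le n^{-c}.
\end{equation}

Redefine $\cH$ to be empty when \eqref{eq:small} fails. Let $\xi_t$ be the multiset of those $V_1,\dots,V_t$ that lie in $\cH$. In the absence of ties, the indicator that some exceedance has its closure in $\cH$ is a function $f$ of $\xi_n$ and $\cH$. Extend $f$ by zero to multisets with ties.

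Let $\xi+y$ denote $\xi$ with $y$ added if $y\in\cH$, and $\xi$ itself otherwise. Let $f_t(\xi)$ be the mean of $f$ after $n-t$ independent uniform points are added to $\xi$ in this way, with $\cH$ held fixed. By Step 1, applied to both $V$ and $V^*$, it suffices to bound the expectation of
\[
f_n(\xi_n)-f_{n_1}(\xi_{n_1})=\sum_{t>n_1}\varphi_t(\xi_{t-1},V_t),\qquad \varphi_t(\xi,y)=f_t(\xi+y)-f_{t-1}(\xi).
\]
The function $\varphi_t(\xi,\cdot)$ has mean zero on $\Gamma$. It is bounded in absolute value by $1$ everywhere, and by $n^{-2/3}$ outside $\cH$.

Let $\sigma$ be the first $t>n_1$ such that $V_t\in\cH$ and $\xi_{t-1}\ne\xi_{t-\ell}$, and $\sigma=\infty$ if there is none. By \eqref{eq:double}, $\P(\sigma\le n)\le n^{-c}$. Keep only the terms with $t<\sigma+\ell$. Since the sum telescopes, this changes its expectation by at most $\P(\sigma\le n)$.

In the retained terms, replace $\xi_{t-1}$ by $\xi_{t-\ell}$. A term changes only if $V_s\in\cH$ for some $t-\ell<s<t$. The changed terms with $V_t\in\cH$ have $\sigma\le t<\sigma+\ell$, so their total expected change is at most $2\ell\,\P(\sigma\le n)$. Each of the others changes by at most $2n^{-2/3}$. Since $s-\ell\ge n_0$, (A1) gives $\P(V_s\in\cH)\le2n^{-2/3}$. So the total expected change of the others is $O(n\ell n^{-4/3})$.

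Finally, $\cH$, $\xi_{t-\ell}$ and the event $\{t<\sigma+\ell\}$ are $\cF_{t-\ell}$-measurable. Applying (A1) to each grid point,
\[
\big|\E\big[\1\{t<\sigma+\ell\}\,\varphi_t(\xi_{t-\ell},V_t)\big]\big|\le n^{-6}.
\]
As $\ell=n^{o(1)}$, this proves \eqref{eq:step}.

\paragraph{Step 5: Proof of \eqref{eq:comp}.}
Start with $V=(U_1',\dots,U_n')$. Apply \eqref{eq:step} and move the fresh points to the front. This gives another hybrid and does not affect the order statistics. After $\lceil1/\delta\rceil$ rounds the sample is iid. Thus \eqref{eq:comp} holds for the rounded samples.

Whp, rounding changes each $n(U_{(j)}-U_{(i)})$ by at most $n^{-3}$. So $E$ lies between two events of the same form for the rounded sample, in which the critical values of these quantities are moved by $\pm n^{-3}$. The new thresholds are admissible if the theorem is stated with $\eta/2$ in place of $\eta$. Under $\P_0$, each $n(U_{(j)}-U_{(i)})$ is $n$ times a Beta$(j-i,\,n+1-j+i)$ variable and has density at most $1$. There are at most $n^2$ pairs, so moving all critical values by $2n^{-3}$ changes $\P_0(E)$ by $O(1/n)$. This proves \eqref{eq:comp} in both cases.

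\paragraph{Step 6: Proof of \eqref{eq:long}.}
It suffices to treat the rounded sample. Put $v_1=1$ and $v_{i+1}=\min\{n,\,v_i+\max(1,\lfloor v_i/L^2\rfloor)\}$. This gives $O(L^3)$ distinct integers. Apply Lemma \ref{lem:crude}, with $x=L^{1/5}$, to the intervals $(0,v_i/n]$ and $(1-v_i/n,1]$. Interpolate by monotonicity of the counts when $v_i<2L^2$, and by \eqref{eq:unif} otherwise. With probability tending to one,
\[
|S(I)|=O(L^{1/5})\big(1+\sqrt{n|I|}\big)
\]
for all intervals $I$ having $0$ or $1$ as an endpoint.

The complement of $(V_{(i)},V_{(j)}]$ consists of at most two such intervals. It holds $k=n-j+i\ge1$ points; call its length $v/n$. Then $|v-k|=O(L^{1/5})(1+\sqrt v)$, which implies $|v-k|=O(L^{2/5}\sqrt k)$. For $j-i>n/2$ this says that $|M_{i,j}|=O(L^{2/5})$. \qed

\subsection{Proof of Theorems \ref{thm:stud}, \ref{thm:stand} and \ref{thm:gap}}

Under $\P_0$, the limits in Theorems \ref{thm:stud} and \ref{thm:stand} are given by \cite[Theorems 1--3]{yz}; see Remark \ref{rem:const}. By \eqref{eq:long}, pairs with $j-i>n/2$ are negligible under both $\P$ and $\P_0$. Theorem \ref{thm:stud} therefore follows from \eqref{eq:comp} with constant thresholds.

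For Theorem \ref{thm:stand}, fix $k=j-i$. Both $M_{i,j}$ and $\tilde M_{i,j}$ are decreasing functions of $D=U_{(j)}-U_{(i)}$. So $\tilde M_{i,j}\le u_n(\tau)$ is equivalent to $M_{i,j}\le u'_k$ for some $u'_k$. When $AL^3\le k\le n/2$, the critical $D$ satisfies $nD\sim k$. Hence $u'_k\sim\sqrt{2L}$ uniformly, and \eqref{eq:comp} applies. When $k>n/2$ and $0<M_{i,j}\le\sqrt L$, we have $k/2\le nD<k$, so $\tilde M_{i,j}\le\sqrt2M_{i,j}$. These pairs are negligible by \eqref{eq:long}.

For Theorem \ref{thm:gap}, apply Lemma \ref{lem:crude} with $x=cL$ to the two end intervals of length $\lfloor L/5\rfloor/n$. Whp both are occupied, so the gap around $0$ is shorter than $L/(2n)$. The lower case of \eqref{eq:comp}, with $u_k=\infty$ for $k\ge2$, then gives
\[
\sup_{y\ge(1-\eta/2)L}\big|\P(nG_n\le y)-\P_0(nG_n\le y)\big|\le n^{-c}.
\]
The Gumbel limit follows from the iid result \cite{levy}.

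Under $\P_0$, each of the $n$ circular spacings exceeds $y/n$ with probability $(1-y/n)^{n-1}$, and these events are pairwise negatively correlated. The union bound and Chebyshev's inequality give $\P_0(|nG_n-L|>3\log L)=O(L^{-3})$. The same bound then holds under $\P$, and it is summable along $n_j=\lceil e^{\sqrt j}\rceil$. Since $G_n$ is nonincreasing and $n_{j+1}/n_j=1+O(1/\log n_j)$, the Borel--Cantelli lemma completes the proof. \qed

\subsection{Proof of Theorem \ref{thm:ex}}

In this subsection constants depend on the example. Increasing $C$ or $\theta<1$ preserves each condition, so the conditions may be checked separately.

\subsubsection{Lacunary sequences}

For $r\ge1$, let $\cF_r$ be generated by the dyadic intervals of length $\Delta_r$, where $\frac12<\Delta_ra_r/\eps_n\le1$. Choose $\ell\ge L$ with $\ell=O(L)$ and $q^{\ell-1}\ge n^{400}$. An atom $D$ of $\cF_r$ with $r\le s-\ell$ is either the whole circle or satisfies $a_s|D|\ge n^{380}/2$. For a positive integer $b$, an arc $I$ and an interval $K$, counting periods gives
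\begin{equation}\label{eq:count}
\Big|\,\big|\{x\in K:\{bx\}\in I\}\big|-|K||I|\,\Big|\le|I|/b .
\end{equation}
There is no error when $K$ is the whole circle. This proves (A1).

\emph{Condition (A2).} The set $D\cap\{U_s\in I\}$ consists of at most $3a_s|D|$ intervals. Applying \eqref{eq:count} to each of them,
\begin{equation}\label{eq:lacpair}
\P(U_s\in I,\,U_t\in J\mid\cF_{s-\ell})\le|I||J|+3|J|a_s/a_t+\eps_n,\qquad s<t.
\end{equation}

\emph{Condition (A3).} Let $h\le\frac12$, and write $\|\cdot\|$ for the distance to $\mathbb Z$. The set $\{\|(a_t-a_s)x\|\le h\}$ consists of $a_t-a_s$ arcs of total length $2h$. By \eqref{eq:count}, its intersection with $\{\|(a_w-a_s)x\|\le h\}$ has measure at most
\[
4h^2+2h\,\frac{a_t-a_s}{a_w-a_s}\le4h^2+2hq^{t-w}.
\]

\emph{Condition (A4).} Replace $\1_I$ and $\1_J$ by their Fej\'er means of degree $d=n^{50}$. These take values in $[0,1]$, and they differ from the indicators by $O(n^{-25})$ at distance more than $n^{-25}$ from the endpoints. By \eqref{eq:count}, the martingale in (A4) changes by $O(n^{-25})$ for $r\le s-\ell$.

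We are left with a trigonometric polynomial in $x$. It has $O(d^2)$ terms, with coefficients bounded by $1$ and frequencies $\nu=ia_s+ja_t$, where $|i|,|j|\le d$. A term with $\nu\ne0$ has average at most $1/(|\nu||D|)$ in modulus on an atom $D$, and average zero on the circle. So the terms with $|\nu|\ge a_s/(2d)$ are negligible for all $r\le s-\ell$.

Suppose that $(i,j)$ and $(i',j')$ have frequencies $\nu,\nu'$ of absolute value less than $a_s/(2d)$. Then
\[
|ij'-i'j|\,a_s=|j'\nu-j\nu'|<a_s,
\]
so the two vectors are parallel. The remaining terms therefore form a function
\[
P(x)=\sum_{|m|\le d}c_me^{2\pi\mathrm{i} m\omega x},\qquad|c_m|\le1,
\]
where the integer $\omega\ge0$ depends only on $s,t,n$. If $\omega=0$, then $P$ is constant and we take $p=s-\ell$.

Otherwise let $p$ be the smaller of $s-\ell$ and the first $r\ge1$ with $a_r\ge n^{200}\omega$. If $p<s-\ell$, then $P$ varies by $O(d^2\omega\Delta_p)=O(n^{-100})$ on each atom of $\cF_p$. This settles the range $p\le r\le s-\ell$. For $1\le r\le p-\ell$ we have $a_r\le q^{1-\ell}a_{p-1}<n^{-200}\omega$. Hence $\omega\Delta_r\ge n^{180}/2$ and $\E(P\mid\cF_r)=c_0+O(n^{-130})$. For $r\le0$ this expectation equals $c_0$. This proves (A4).

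\emph{Condition (A5).} Fix an atom $D$ of $\cF_{\min T-\ell}$, and let $B\subset D$ be the event in (A5). On $B$ we have $U_s\in I$ and $U_t\in J$ for some distinct $s,t\in T$, in either order. By \eqref{eq:lacpair}, the pairs of times with $a_t/a_s\notin[1/\ell,\ell]$ contribute $o(|T|h)$ to the conditional probability.

For the other pairs, call a component $\alpha$ of $\{U_s\in I\}$ and a component $\beta$ of $\{U_t\in J\}$ \emph{partners} if $\alpha\cap\beta$ meets $B$. We claim that each component has at most one partner. Let $x\in\alpha\cap\beta\cap B$, and let $\beta^*$ be a partner of $\alpha$ belonging to time $t^*$. Since $a_{t^*}|\alpha|\le\ell h$, we have $U_{t^*}(x)\in J'$. As $x\in B$, this forces $t^*=t$. But $\alpha$ is too short to meet two components of $\{U_t\in J\}$, so $\beta^*=\beta$. The argument for $\beta$ is symmetric.

The lengths $h/a_s$ and $h/a_t$ of partners differ by a factor of at least $q$. Therefore
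\[
|\alpha\cap\beta|\le\frac{|\alpha|+|\beta|}{1+q}.
\]
The components of each kind that meet $D$ have total length $(1+o(1))|T|h|D|$. So the conditional probability in (A5) is at most $\big(\frac2{1+q}+o(1)\big)|T|h$, as required.

\subsubsection{Expanding maps}

We use two standard facts about these maps; see \cite{ad}. First, the inverse branches $\psi$ of all iterates $R^k$ have uniformly H\"older $\log|\psi'|$. In particular, $|\psi'|$ is comparable with the length of the cylinder $\psi((0,1))$. Second, the transfer operator $\mathcal L$ satisfies
\[
\Big\|\mathcal L^kf-\int f\Big\|_\infty=O(\theta_0^k)\,\|f\|_{\text{H\"older}}\quad\text{for some }\theta_0<1 .
\]

Let $m=\lceil20\log_qn\rceil$, and for $r\ge1$ let $\cF_r$ be generated by the cylinders of order $r+m$. Then $\cF_t$ determines $U_t$ up to $\eps_n$. Given $\cF_r$, the density of $U_{r+m}$ has bounded H\"older norm. So if $\ell$ is a large multiple of $L$, the law of $(U_t,U_{t+1},\dots)$ given $\cF_{t-\ell}$ is within $n^{-21}$ of its unconditional law in total variation. This proves (A1), and (A4) with $p=s-\ell$. It also reduces (A2) and (A5) to unconditional estimates.

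\emph{Condition (A2).} The cylinders of order $k'=\lfloor k/2\rfloor$ that meet $I$ have total length at most $|I|+2q^{-k'}$. Hence
\[
\mathcal L^k\1_I\le(|I|+2q^{-k'})\big(1+O(\theta_0^{k-k'})\big).
\]
Integrate this over $I$ with $k=t-s$.

\emph{Condition (A3).} Write $U_s=\psi(U_t)$ for an inverse branch $\psi$ of $R^{t-s}$. The inequality $|y-\psi(y)|\le h$ confines $y=U_t$ to an interval of length $O(h)$, which depends on $\psi$. Since $\sum_\psi\sup|\psi'|=O(1)$, the first bound follows. For the second, $U_w$ must lie within $2h$ of the same interval, and we apply the estimate just obtained for (A2).

\emph{Condition (A5).} Summing over the inverse branches of $R^k$,
\[
\P(U_s\in I,\,U_{s+k}\in J)=\sum_\psi|I\cap\psi(J)|.
\]
Suppose that $I$ meets $\psi(J)$ but is not contained in the cylinder of $\psi$. Then $I$ contains the image of a component of $(0,1)\setminus J$, so $|\psi(J)|=O(\ell^{-3})\,|I\cap\psi((0,1))|$. Such terms add up to $O(h/\ell)$ over all $k<\ell^2$. For each $k$ at most one term remains, and it is at most $h\sup|\psi'|\le hq^{-k}$.

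Fix $\zeta>0$. Call $k$ a \emph{link} from $I$ to $J$ if this term is nonzero and $\sup|\psi'|\ge\zeta$. Define links from $J$ to $I$ in the same way. A link from $I$ to $J$ satisfies $k\le k_1=\log_q(1/\zeta)$. It also satisfies $R^k(I)\subset J'$, because $R^k(I)$ is an interval of length $O(h/\zeta)$ that meets $J$.

The lags that are not links contribute to (A5) at most
\[
|T|h\Big\{2\sum_{k\ge1}\min(\zeta,q^{-k})+o(1)\Big\}.
\]
If there is just one link, it contributes at most $|T|h/q$.

Suppose that there are at least two links, and that $U_s\in I$ and $U_{s+k}\in J$ for a link $k$. A second link $k'$ from $I$ to $J$ forces $U_{s+k'}\in J'$. A link $k'$ from $J$ to $I$ forces $U_{s+k+k'}\in I'$. Either is incompatible with the event in (A5), unless $s$ is within $2k_1$ of the end of $T$. The same holds with $I$ and $J$ interchanged. In this case the links contribute $O(k_1h)$. Taking $\zeta$ small proves (A5).

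\subsubsection{Mixing sequences}

Take the natural filtration, and let $\ell$ be a large multiple of $L$. Conditions (A1) and (A4) follow from $\phi$-mixing. So does (A2), because $\P(U_s,U_t\in I)\le|I|^2+\phi(t-s)|I|$. The bound on the conditional densities gives (A3). It also shows that the probability in (A5) is $O(\ell^4h^2)=o(h)$. \qed

\end{document}
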